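# Stability of Resource Consumption Networks with Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global stability of a multi-agent model of natural resource consumption over an arbitrary weighted directed social network. Earlier theorems for $n$ agents impose an exact balance at every node, such as leaderlessness. Assuming that a weighted mean of the scarcity thresholds is positive, we show that the resource and total effort are globally asymptotically stable whenever an explicit leadership index is at most one. So are the individual efforts if the graph is rooted. The earlier conditions force this index to be zero. When it exceeds one, a common increase of the ecological attributions, which leaves the index unchanged, causes instability for a suitable threshold. This determines, for every network, the largest spread of attributions that guarantees stability for all positive thresholds. A second criterion, whose constant is optimal within a factor of ten, covers networks with arbitrarily large index. Finally, we give a condition with optimal constant that keeps the resource away from zero, and a locally stable three-agent network in which an open set of trajectories comes arbitrarily close to depletion.

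## I. Introduction

People who share a renewable resource respond both to its abundance and to one another, and some have far more influence than others [1]. It is therefore important to know how much inequality of influence a community can tolerate before its consumption stops settling down.

This paper considers the model of Manzoor, Rovenskaya and Muhammad [2], in which agents harvest a logistic resource and imitate their neighbors. Stability was first studied for two agents; see [2], [3]. Ruf, Hale, Manzoor and Muhammad [4] treated $n$ agents. They proved global asymptotic stability of the resource and total effort when the network is leaderless and all normalized thresholds lie in $(0,2)$. The same authors later proved stability of the full state on strongly connected graphs under a different balance condition [5]. These are the strongest results known to us. Both amount to an equality at every node, so an arbitrarily small change of parameters can invalidate them.

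Here the balance conditions are removed. The only standing assumption is that the equilibrium resource level is positive. Stability refers to the resource and total effort on any graph, and to the full state on a rooted graph.

- Theorem 1 proves global stability when a leadership index $\mu$ is at most one. The hypotheses of [4] and [5] each imply $\mu=0$. The bound is also necessary if stability is required for all positive thresholds and all common increases of the attributions. In particular, the leaderless networks are exactly those that are stable for all attributions and positive thresholds.
- Theorem 2 gives a threshold-dependent criterion that is unaffected by the overall speed of imitation. It can hold for arbitrarily large $\mu$.
- Theorems 3 and 4 give sufficient conditions for persistence and for near-depletion of the resource, a question raised in [4]. Near-depletion is impossible with two agents. With three it can occur even when the equilibrium is locally stable.

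The sufficiency proof in Theorem 1 combines the Lyapunov function of [4] with the frequency method of Popov [6], in the form used for positive definite Volterra kernels [7]. Its treatment of the boundary case follows Staffans' idea of restricting the spectrum of limit trajectories [8]. Theorems 2 and 3 follow the small-gain principle [9], with Lyapunov functions constructed for this model.

Section II recalls the model. Section III proves the stability results, and Section IV treats persistence and depletion. Section V uses star graphs to test the constants. Sections VI and VII contain a discussion and conclusions.

## II. System Dynamics

This section describes the model of [2], [4] and fixes notation.

### A. The Ecological and Social Sub-models

A resource $R(\tau)>0$ with growth rate $r>0$ and carrying capacity $R_{\max}>0$ is harvested by $n\ge2$ agents with efforts $e_i(\tau)\in\mathbb R$:
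$$
\frac{dR}{d\tau}=rR\Big(1-\frac{R}{R_{\max}}\Big)-R\sum_{i}e_i,\qquad
\frac{de_i}{d\tau}=a_i(R-R_i)+s_i\sum_j\omega_{ij}(e_j-e_i).
$$
Agent $i$ has ecological attribution $a_i>0$, social-value orientation $s_i>0$ and scarcity threshold $R_i\in\mathbb R$. The tie from $j$ to $i$ has weight $\omega_{ij}\ge0$, where $\omega_{ii}=0$ and $\sum_j\omega_{ij}=1$.

### B. Non-dimensionalized System

Setting $x=R/R_{\max}$, $y_i=e_i/r$ and $t=r\tau$ gives
$$
\dot x=x\Big(1-x-\sum_iy_i\Big),\qquad
\dot y_i=\gamma_i(x-\rho_i)+\beta_i\sum_j\omega_{ij}(y_j-y_i). \tag{1}
$$
We call $\gamma_i=a_iR_{\max}/r^2$ the *gain* of agent $i$, $\beta_i=s_i/r$ its *imitation rate*, and $\rho_i=R_i/R_{\max}$ its *threshold*. These parameters can be varied independently. In the notation of [4], $\gamma_i=b_i(1-\nu_i)$ and $\beta_i=b_i\nu_i$.

### C. Influence and Leadership

Let $L$ be the Laplacian with $L_{ii}=\beta_i$ and $L_{ij}=-\beta_i\omega_{ij}$ for $j\ne i$. The vector of net influences is
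$$
\ell=-L^T\mathbf 1,\qquad \ell_i=\sum_j\beta_j\omega_{ji}-\beta_i .
$$
Agent $i$ is a leader if $\ell_i>0$, and the network is *leaderless* if $\ell=0$. The graph is *rooted* if some agent reaches every other along a directed path of ties.

## III. Global Asymptotic Stability of Networks with Leaders

This section first introduces two measures of leadership. It then shifts the equilibrium to the origin and proves a stability theorem for each measure. Throughout, $(f_1*f_2)(t)=\int_0^tf_1(t-s)f_2(s)\,ds$, and $C$ denotes a positive constant that may change from line to line.

### A. The Aggregate Response

The matrices $e^{-Lt}$, $t\ge 0$, are row-stochastic. Their boundedness makes the zero eigenvalue of $L$ semisimple. By Gershgorin's theorem, all other eigenvalues have positive real part. Thus $e^{-Lt}$ converges to a row-stochastic projection $\Pi$ with $L\Pi=\Pi L=0$. On $\mathcal W=\ker\Pi$ the matrix $L$ is invertible, and
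$$
|e^{-Lt}w|\le C_0e^{-\lambda_0t}|w|\qquad(w\in\mathcal W)
$$
for some $C_0,\lambda_0>0$. The projection $\Pi$ has rank one exactly when the graph is rooted [10].

The response of total effort to a unit pulse in the resource is
$$
g(t)=\mathbf 1^Te^{-Lt}\gamma>0 .
$$
Its initial value, final value and total variation are
$$
A=\mathbf 1^T\gamma>0,\qquad K=\mathbf 1^T\Pi\gamma>0,\qquad
\Theta=\int_0^\infty|\ell^Te^{-Lt}\gamma|\,dt .
$$
In particular, $|K-A|\le\Theta$. Put $\tilde\gamma=(I-\Pi)\gamma$ and $h(t)=g(t)-K=\mathbf 1^Te^{-Lt}\tilde\gamma$. The Laplace transforms of $g$ and $h$ satisfy
$$
G(z)=\mathbf 1^T(zI+L)^{-1}\gamma=K/z+H(z),
$$
where $H$ has no poles in $\operatorname{Re}z\ge0$ and vanishes at infinity. Define the *leadership index*
$$
\mu=\sup_{\sigma>0}\big[-\operatorname{Re}G(\mathrm i\sigma)\big]
=\sup_{\sigma>0}\ \ell^T(\sigma^2I+L^2)^{-1}\gamma . \tag{2}
$$
The two expressions agree because $(\mathrm i\sigma I+L)^{-1}=(L-\mathrm i\sigma I)(\sigma^2I+L^2)^{-1}$. Since $\operatorname{Re}G(\mathrm i\sigma)=\operatorname{Re}H(\mathrm i\sigma)$, we have $0\le\mu<\infty$.

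**Lemma 1.**

(a) Replacing $\gamma$ by $\gamma+c\mathbf 1$ adds $nc$ to $g$ and leaves $\mu$ and $\Theta$ unchanged.

(b) Replacing $L$ by $\varepsilon L$, with $\varepsilon>0$, replaces $g(t)$ by $g(\varepsilon t)$ and $\mu$ by $\mu/\varepsilon$. It leaves $A$, $K$ and $\Theta$ unchanged.

(c) Leaderlessness implies $\mu=0$. So does Assumption 3 of [5], which requires $\theta_i\ge\sum_j\omega_{ji}\theta_j$ for all $i$, where $\theta_i=\beta_i/\gamma_i$.

*Proof.* Parts (a) and (b) follow from the definitions and $e^{-Lt}\mathbf 1=\mathbf 1$. The first claim of (c) follows from (2).

For the second claim, let $B=\operatorname{diag}(\gamma)^{-1}L$. Its row sums vanish. Its column sums are nonnegative by hypothesis, so they vanish too. Hence $B+B^T$ is a symmetric Laplacian and is positive semidefinite. The vector $\chi=(\mathrm i\sigma I+L)^{-1}\gamma$ satisfies $\mathbf 1=(\mathrm i\sigma\operatorname{diag}(\gamma)^{-1}+B)\chi$. Therefore $\operatorname{Re}G(\mathrm i\sigma)=\operatorname{Re}\chi^*B\chi\ge0$. ∎

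### B. Equilibrium and Transformed Dynamics

Let $d_i=\gamma_i\rho_i$ and
$$
k=\mathbf 1^T\Pi d/K .
$$
This is a convex combination of the thresholds. By (1), $\frac{d}{dt}\mathbf 1^T\Pi y=K(x-k)$, so every equilibrium has $x=k$. The following assumption is thus necessary for an equilibrium with positive resource, and it is in force from now on.

**Assumption 1.** $k>0$. △

Let $\bar w\in\mathcal W$ solve $L\bar w=(I-\Pi)(k\gamma-d)$, and define
$$
v=\log(x/k),\qquad \xi=\mathbf 1^T\Pi y+\mathbf 1^T\bar w-(1-k),\qquad w=(I-\Pi)y-\bar w .
$$
The deviations of the resource and the total effort are
$$
\psi=x-k=k(e^v-1),\qquad u=\mathbf 1^Ty-(1-k)=\xi+\mathbf 1^Tw .
$$
Substitution in (1) gives a closed system on $\mathbb R^2\times\mathcal W$:
$$
\dot v=-\psi-\xi-\mathbf 1^Tw,\qquad \dot\xi=K\psi,\qquad \dot w=-Lw+\psi\tilde\gamma . \tag{3}
$$

We call the network *globally stable* if the origin of (3) is globally asymptotically stable. Then $x\to k$ and $\sum_iy_i\to1-k$ whenever $x(0)>0$. On a rooted graph, $y\mapsto(\xi,w)$ is an affine bijection, so this is global asymptotic stability of the full state of (1) in $x>0$. For a leaderless network, $\mathbf 1^Tw=0$, and the first two equations of (3) are the system analyzed in [4].

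With $\eta(t)=\mathbf 1^Te^{-Lt}w(0)$, equation (3) gives
$$
\mathbf 1^Tw=\eta+h*\psi,\qquad u=\xi(0)+\eta+g*\psi,\qquad \dot u=A\psi+\ell^Tw . \tag{4}
$$
With $C_1=C_0|\tilde\gamma|/\lambda_0$, it also gives
$$
|w(t)|\le C_0e^{-\lambda_0(t-t_0)}|w(t_0)|+C_1\sup_{[t_0,t]}|\psi| . \tag{5}
$$

**Lemma 2.** Solutions of (3) exist for all $t\ge0$. A solution that is bounded on $\mathbb R$ and has constant $v$ is zero.

*Proof.* Since $g>0$ and $\psi>-k$, equation (4) bounds $u$ from below on bounded time intervals. Then $\dot v\le k-u$ bounds $v$ from above. Hence $\psi$ is bounded on such intervals, and so is the whole state.

For the second claim, $\dot\xi=K\psi$ is constant and $\xi$ is bounded, so $\psi=0$. Letting $t_0\to-\infty$ in (5) gives $w=0$. Then $\dot v=0$ gives $\xi=0$. ∎

### C. Global Stability

For $\kappa>0$ write $\Phi_\kappa=x-\kappa-\kappa\log(x/\kappa)$. This function is nonnegative, vanishes only at $x=\kappa$, and tends to infinity as $x\to0$ or $x\to\infty$. Along solutions, $\dot\Phi_\kappa=(x-\kappa)\dot v$.

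**Theorem 1.** Fix any network and any positive gains $\gamma$.

(a) If $\mu\le1$, the network is globally stable for all thresholds satisfying Assumption 1.

(b) Suppose $\mu>1$. For every sufficiently large $c$, there is a common threshold $\rho_i=\rho\in(0,1)$ for which the origin of (3), with gains $\gamma+c\mathbf 1$, is unstable.

(c) Suppose $\mu>1$ and $\operatorname{Im}G(\mathrm i\sigma)<0$ for all $\sigma>0$. Then the origin is unstable for the original gains and some common threshold $\rho>0$. The condition on $\operatorname{Im}G$ holds whenever $\Theta<A$.

*Proof.* (a) *Stability and boundedness.* Let $E=\Phi_k+\xi^2/(2K)$. By (3),
$$
\dot E=-\psi(\psi+\mathbf 1^Tw). \tag{6}
$$
Integrating and using (4) gives
$$
E(T)+Q(T)=E(0)-\int_0^T\psi\eta\,dt,\qquad Q(T)=\int_0^T\psi\,(\psi+h*\psi)\,dt .
$$
Put $J(\sigma)=1+\operatorname{Re}H(\mathrm i\sigma)$, which is nonnegative because $\mu\le1$. Let $\Psi_T$ be the Fourier transform of $\psi$ restricted to $[0,T]$. Plancherel's theorem gives
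$$
Q(T)=\frac1{2\pi}\int_{\mathbb R}J(\sigma)|\Psi_T(\sigma)|^2\,d\sigma\ge0 .
$$
Since $\psi=\dot\xi/K$ and $|\eta|+|\dot\eta|\le C|w(0)|e^{-\lambda_0t}$, integration by parts yields
$$
\Big|\int_0^T\psi\eta\,dt\Big|\le C|w(0)|\max_{[0,T]}|\xi|\le C|w(0)|\max_{[0,T]}\sqrt E .
$$
Taking maxima over time and absorbing the square root, we obtain
$$
E(T)+Q(T)\le C\big(E(0)+|w(0)|^2\big)\qquad(T\ge0), \tag{7}
$$
with $C$ independent of $T$ and of the solution. Together with (5), this proves that the origin is stable and all solutions are bounded.

*Convergence.* The function $J$ may have zeros, so we first filter them out. It is even, rational and bounded, and it tends to one at infinity. Write $J(\sigma)=p(\sigma^2)/p_1(\sigma^2)$, where $p,p_1$ are real polynomials of the same degree $q$ and $p_1(\sigma^2)$ has no real zeros. Let $\varphi\in L^1(0,\infty)$ have Laplace transform
$$
F(z)=p(-z^2)/(1+z)^{2q+1}.
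$$
Then $|F(\mathrm i\sigma)|^2\le CJ(\sigma)^2\le CJ(\sigma)$. By causality and Plancherel's theorem, $\int_0^T|\varphi*\psi|^2dt\le CQ(T)$. So $\varphi*\psi\in L^2(0,\infty)$ by (7). Its derivative is bounded, and Barbalat's lemma [11] gives $\varphi*\psi\to0$.

Let $(v_*,\xi_*,w_*)$ be a trajectory in the $\omega$-limit set of the solution, and put $\psi_*=k(e^{v_*}-1)$. This trajectory is a locally uniform limit of time translates of the solution. It is bounded on $\mathbb R$, as is each of its derivatives. Dominated convergence gives
$$
\int_0^\infty\varphi(s)\psi_*(t-s)\,ds=0\qquad(t\in\mathbb R).
$$
Applying $(1+d/dt)^{2q+1}$ yields $p(-d^2/dt^2)\psi_*=0$. Thus $\psi_*$ is a finite sum of polynomials times exponentials. So is $v_*$, because (3) is a linear system with constant coefficients and input $\psi_*$.

Both functions are therefore entire, and $ke^{v_*}=k+\psi_*$ holds on $\mathbb C$. Since $|\psi_*(z)|\le Ce^{C|z|}$, it follows that $\operatorname{Re}v_*(z)\le C(1+|z|)$. An entire function with this bound is affine, by the Borel–Carathéodory inequality [12]. Being bounded on $\mathbb R$, $v_*$ is constant. Lemma 2 now shows that the $\omega$-limit set is the origin.

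(b), (c) With a common threshold $\rho$ we have $k=\rho$. Put $P(z)=(1+G(z))/z$. If $\operatorname{Re}z>0$ and $P(z)=-1/k$, then $z$ is an eigenvalue of the linearization of (3), with eigenvector
$$
\big(1,\ Kk/z,\ k(zI+L)^{-1}\tilde\gamma\big).
$$
It therefore suffices to find a point of the open right half-plane where $P$ is real and negative. On the imaginary axis,
$$
P(\mathrm i\sigma)=\frac{\operatorname{Im}G(\mathrm i\sigma)}{\sigma}-\mathrm i\,\frac{J(\sigma)}{\sigma}.
$$
Since $\mu>1$, there are $0<\sigma_1<\sigma_2$ with $J(\sigma_1)<0<J(\sigma_2)$.

In case (c), $\operatorname{Re}P<0$ on the segment $\mathrm i[\sigma_1,\sigma_2]$, and $\operatorname{Im}P$ has opposite signs at its ends. Both properties survive a small shift of the segment to the right. The intermediate value theorem gives the required point, and we take $\rho=-1/P(z)$.

In case (b), adding $c\mathbf 1$ to $\gamma$ subtracts $nc/\sigma^2$ from $P(\mathrm i\sigma)$. For large $c$ we thus have $\operatorname{Re}P<-1$ on the segment. The same argument gives $\rho\in(0,1)$.

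Finally, $zG(z)=A+\int_0^\infty e^{-zt}\dot g(t)\,dt$ implies $-\sigma\operatorname{Im}G(\mathrm i\sigma)\ge A-\Theta$. This proves the last claim of (c). ∎

By Lemma 1(c), part (a) contains the stability theorems of [4] and [5]. It also removes the upper bound on thresholds in [4]. Parts (a) and (b) together determine how different the agents may be.

**Corollary 1.** Fix $L$ and $\delta\ge0$, and let
$$
\Lambda=\frac12\sup_{\sigma>0}\sum_{i=1}^n\Big|\big[\ell^T(\sigma^2I+L^2)^{-1}\big]_i\Big| .
$$
The network is globally stable for all positive thresholds and all positive gains with $\max_i\gamma_i-\min_i\gamma_i\le\delta$ if and only if $\delta\Lambda\le1$. It is globally stable for all positive thresholds and all positive gains if and only if it is leaderless.

*Proof.* The row vector in the definition equals $-\operatorname{Re}\mathbf 1^T(\mathrm i\sigma I+L)^{-1}(I-\Pi)$, so $\Lambda<\infty$. Its entries sum to zero because $L\mathbf 1=0$ and $\ell^T\mathbf 1=0$. Its largest product with a gain vector of spread at most $\delta$ is therefore $\delta/2$ times the sum of the absolute values of its entries. Hence the supremum of $\mu$ over these gains is $\delta\Lambda$.

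This set of gains is closed under adding $c\mathbf 1$ with $c>0$. Theorem 1(a) and (b) now give the first claim. The second follows because $\Lambda=0$ exactly when $\ell=0$. ∎

### D. Stability at Every Speed of Imitation

By Lemma 1(b), slowing down imitation makes any positive $\mu$ arbitrarily large. We now use $\Theta$, which does not change. The next lemma provides the pieces of a Lyapunov function. In it, $W_1^2$ is a multiple of the function used in [4], and $W_2^2$ is twice the usual energy of a Liénard equation.

**Lemma 3.** (a) Let $\kappa>0$. Suppose that $x>0$ and $u$ are continuously differentiable and satisfy
$$
\zeta:=\dot x/x=-(x-\kappa)-u,\qquad \dot u=A(x-\kappa)+f .
$$
Then $W_1=\sqrt{u^2+2A\Phi_\kappa}$ and $W_2=\sqrt{\zeta^2+2A\Phi_\kappa}$ are locally Lipschitz in time. Almost everywhere, with $0/0=0$,
$$
\dot W_1\le-\frac{A(x-\kappa)^2}{W_1}+|f|,\qquad \dot W_2\le-\frac{x\zeta^2}{W_2}+|f| .
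$$

(b) For $w\in\mathcal W$ define
$$
N(w)=\int_0^\infty|\ell^Te^{-Lt}w|\,dt,\qquad N_0(w)=\int_0^\infty|e^{-Lt}w|\,dt .
$$
Then $N(w)\ge|\mathbf 1^Tw|$. If $\dot w=-Lw+f_0\tilde\gamma$ with $f_0$ continuous, then almost everywhere
$$
\dot N\le-|\ell^Tw|+\Theta|f_0|,\qquad \dot N_0\le-|w|+N_0(\tilde\gamma)|f_0| .
$$

*Proof.* (a) The function $\sqrt{\Phi_\kappa}$ is locally Lipschitz in $x>0$, since the only zero of $\Phi_\kappa$ is quadratic. We have $\dot\zeta=-x\zeta-A(x-\kappa)-f$ and $\dot\Phi_\kappa=(x-\kappa)\zeta$. Hence
$$
\tfrac12\tfrac{d}{dt}W_1^2=-A(x-\kappa)^2+uf,\qquad \tfrac12\tfrac{d}{dt}W_2^2=-x\zeta^2-\zeta f .
$$
Where $W_j>0$, divide by $W_j$. Where $W_j=0$, its derivative is zero if it exists.

(b) The first claim follows by integrating $\frac{d}{dt}\mathbf 1^Te^{-Lt}w=\ell^Te^{-Lt}w$. Next, $N$ is a seminorm, and $N(\tilde\gamma)=\Theta$ because $\ell^T\Pi=0$. As $s\downarrow0$,
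$$
w(t+s)=e^{-Ls}w(t)+sf_0(t)\tilde\gamma+o(s),\qquad N(e^{-Ls}w)=N(w)-s|\ell^Tw|+o(s).
$$
The triangle inequality gives the bound on $\dot N$. The same proof applies to $N_0$. ∎

**Theorem 2.** Under Assumption 1, any network satisfying
$$
\Theta\,\big(2+3\sqrt{A/k}\,\big)<A \tag{8}
$$
is globally stable.

*Proof.* By (3) and (4), Lemma 3 applies with $\kappa=k$, $f=\ell^Tw$ and $f_0=\psi$. Put $m=\sqrt{A/k}$ and consider
$$
V=(2+2m)W_1+mW_2+(2+3m)N+\frac AK\,\xi .
$$
Condition (8) gives $|K-A|\le\Theta<A/2$, so $A/K<2$. Also $|\xi|\le|u|+|\mathbf 1^Tw|\le W_1+N$. It follows that $V\ge2mW_1$.

When $V$ is differentiated, the terms containing $|f|$ cancel, leaving
$$
\dot V\le-D+A\psi+(2+3m)\Theta|\psi|,\qquad D=\frac{(2+2m)A\psi^2}{W_1}+\frac{mx\zeta^2}{W_2}.
$$
We claim that $-D+A\psi\le-A|\psi|$. This is immediate for $\psi\le0$.

For $\psi>0$ we have $\Phi_k\le\psi^2/(2k)$ and $mx\ge mk=A/m$. Put $S=\sqrt{\zeta^2+m^2\psi^2}$. Then $W_2\le S$, and $u=-\zeta-\psi$ gives $W_1\le\psi+S$. Hence
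$$
D\ge A\,\frac{(2+2m)\psi^2+\zeta^2/m}{\psi+S}
=A\,\frac{2\psi^2+m\psi^2+S^2/m}{\psi+S}\ge2A\psi ,
$$
where the last step uses $m\psi^2+S^2/m\ge2\psi S$. This proves the claim. Thus, almost everywhere,
$$
\dot V\le-\big(A-(2+3m)\Theta\big)|\psi| .
$$

Consequently $2mW_1(t)\le V(0)$ for all $t$. Since $V$ is continuous in the state and vanishes at the origin, this bound and (5) give stability and boundedness. Moreover, $\psi$ is integrable and has bounded derivative, so $\psi\to0$. By Lemma 2, the $\omega$-limit set is the origin. ∎

**Corollary 2.** Fix any network, positive gains $\gamma$, and thresholds with $\rho_{\min}=\min_i\rho_i>0$. The network with gains $\gamma+c\mathbf 1$, $c\ge0$, is globally stable whenever
$$
A+nc>\max\{4\Theta,\ 36\,\Theta^2/\rho_{\min}\}.
$$

*Proof.* The shift leaves $\Theta$ unchanged and replaces $A$ by $A+nc$. The new equilibrium still satisfies $k\ge\rho_{\min}$. Each of the two terms on the left of (8) is then less than $(A+nc)/2$. ∎

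This is consistent with Theorem 1(b), where the destabilizing threshold depends on $c$.

## IV. Persistence and Depletion

This section asks whether the resource stays away from zero when convergence is not guaranteed. The first result needs only a weaker form of (8).

**Theorem 3.** Under Assumption 1, suppose $\Theta<A$. Then all solutions of (3) eventually enter and remain in one compact set. In particular, there are $x_{\min},x_{\max}>0$, independent of the initial state, with $x_{\min}\le x(t)\le x_{\max}$ for all large $t$.

*Proof.* We recenter the system so that the network is driven by $x$ rather than $\psi$. Let $w_1\in\mathcal W$ solve $Lw_1=\tilde\gamma$, so that $\ell^Tw_1=K-A$. Put
$$
\kappa=Kk/A,\qquad \hat u=u+\kappa-k,\qquad \hat w=w+kw_1 .
$$
Equations (3) and (4) become
$$
\zeta=\dot v=-(x-\kappa)-\hat u,\qquad \dot{\hat u}=A(x-\kappa)+\ell^T\hat w,\qquad \dot{\hat w}=-L\hat w+x\tilde\gamma .
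$$
Form $W_1,W_2,N,N_0$ from $\kappa,\hat u,\hat w$. Choose $\varepsilon\in(0,1)$ so small that
$$
A_1:=(1+2\varepsilon)\Theta+\varepsilon\big(A+N_0(\tilde\gamma)\big)<A,
$$
and define
$$
U=W_1+\varepsilon(W_2+\hat u+N_0)+(1+2\varepsilon)N .
$$
Since $U\ge(1-\varepsilon)W_1+\varepsilon N_0$, this function is nonnegative and radially unbounded in $(v,\xi,w)$. Lemma 3 gives
$$
\dot U\le A_1x-D-\varepsilon A\kappa-\varepsilon|\hat w|,\qquad
D=\frac{A(x-\kappa)^2}{W_1}+\frac{\varepsilon x\zeta^2}{W_2}.
$$
We show that $\dot U\le-\varepsilon A\kappa/2$ outside a compact set.

*Small $x$.* If $x\le\varepsilon\kappa/2$, then $A_1x\le\varepsilon A\kappa/2$, which suffices.

*Large $x$.* Choose $\delta\in(0,1)$ with $A(1-\delta)^2/(1+2\delta)\ge A_1$. Choose $X$ so that every $x\ge X$ satisfies
$$
x-\kappa\ge(1-\delta)x,\qquad \sqrt{2A\Phi_\kappa}\le\delta x,\qquad \varepsilon\delta x\ge2A_1 .
$$
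Let $x\ge X$. If $|\zeta|\le\delta x$, then $W_1\le(1+2\delta)x$, and the first term of $D$ is at least $A_1x$. If $|\zeta|>\delta x$, then $W_2\le2|\zeta|$, and the second term is at least $\varepsilon x|\zeta|/2\ge A_1x$.

*Intermediate $x$.* On $\varepsilon\kappa/2\le x\le X$ the function $\Phi_\kappa$ is bounded. For large $|\zeta|$, we again have $D\ge\varepsilon x|\zeta|/2\ge A_1x$. For large $|\hat w|$, we have $\varepsilon|\hat w|\ge A_1X$. The remaining states lie in a compact set $\mathcal K$.

Since $U\ge0$, every solution reaches $\mathcal K$. From then on it satisfies $U\le\max_{\mathcal K}U$. ∎

In the other direction, depletion can occur when the early response of the population is much weaker than its final response.

**Theorem 4.** Suppose that, for some $T>0$,
$$
\int_0^T\Big(\frac K2-g(t)\Big)dt>1 . \tag{9}
$$
Then, for all thresholds satisfying Assumption 1, there is a nonempty open set of initial states for which
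$$
\liminf_{t\to\infty}x(t)=0,\qquad \limsup_{t\to\infty}x(t)=\infty .
$$
If $K>2A$, condition (9) holds after replacing $L$ by $\varepsilon L$ for any sufficiently small $\varepsilon>0$.

*Proof.* The last claim follows from Lemma 1(b), since $g(0)=A<K/2$.

Let $\Gamma(t)=1+\int_0^tg(s)\,ds$. This function is increasing, and $\Gamma(t)/t\to K$. By (9), $KT/\Gamma(T)=2+4\delta$ for some $\delta>0$. Fix $T_1\ge\max\{T,1\}$ such that
$$
(2+3\delta)\,\Gamma(t-T)\ge2Kt\qquad(t\ge T_1). \tag{10}
$$
With $C_1$ from (5), define
$$
\Sigma(Y)=\{v=-1,\ \xi=-Y,\ |w|\le C_1k+1\}.
$$
We show that, for large $Y$, a solution starting in $\Sigma(Y)$ reaches $\Sigma(Y')$ for some $Y'\ge(1+\delta)Y$. All constants below are independent of $Y$ and of the starting point. Integrating $\dot v=-\psi-u$ and using (4) gives
$$
\big|v(t)-Yt+(\Gamma*x)(t)\big|\le C(1+t^2)\qquad(t\ge0). \tag{11}
$$

*Step 1: the resource overshoots.* On $[0,T_1]$, equation (4) gives $u\ge-Y-C$. Thus $\dot v\le Y+C-x$, and $x\le Y+C$ there. It follows that $|v|,|\xi|,|w|\le CY$ on $[0,T_1]$ and that $v(T)\le\log Y+C$.

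Let $M=\int_0^Tx\,dt$. By (11),
$$
\Gamma(T)M\ge(\Gamma*x)(T)\ge YT-\log Y-C .
$$
For large $Y$, therefore,
$$
KM\ge(2+3\delta)Y,\qquad \xi(T_1)\ge-Y+KM-KkT_1\ge(1+2\delta)Y . \tag{12}
$$

*Step 2: the resource crashes.* For $t\ge T_1$, (10) and (12) give $(\Gamma*x)(t)\ge M\Gamma(t-T)\ge2Yt$. So $v(t)\le-Yt+Ct^2$ by (11). Hence, for some $c_1>0$ and large $Y$,
$$
v(t)\le-Yt/2<-1\qquad(T_1\le t\le c_1Y). \tag{13}
$$

*Step 3: the solution returns with larger amplitude.* Let $T_2\in(c_1Y,\infty]$ be the first time after $T_1$ at which $v=-1$. On $[T_1,T_2)$ we have $-k\le\psi\le-k/2$. Thus
$$
|w(t)|\le CYe^{-\lambda_0(t-T_1)}+C_1k,\qquad \xi(t)\le CY-\tfrac12Kk(t-T_1). \tag{14}
$$
Integrating the equation for $v$ gives
$$
v(t)\ge-CY(1+t-T_1)+\tfrac14Kk(t-T_1)^2 .
$$
This forces $T_2\le CY$. Since $T_2>c_1Y$, (14) also gives $|w(T_2)|\le C_1k+1$ for large $Y$.

Identity (6) holds for every network. Together with (14), it gives $|\dot E|\le C+CYe^{-\lambda_0(t-T_1)}$ on $[T_1,T_2]$. Therefore, by (12),
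$$
E(T_2)\ge E(T_1)-CY\ge\frac{(1+2\delta)^2Y^2}{2K}-CY .
$$
At time $T_2$ we have $\Phi_k=k/e$, so $|\xi(T_2)|\ge(1+\delta)Y$ for large $Y$. On the other hand, $\dot v(T_2)\ge0$ implies $\xi(T_2)\le k+|\mathbf 1^Tw(T_2)|\le C$. Hence $\xi(T_2)\le-(1+\delta)Y$, as required.

Iteration produces amplitudes $Y_j\to\infty$. In cycle $j$, (12) gives $\max x\ge2Y_j/(KT)$, and (13) gives $\min v\le-c_1Y_j^2/2$. This proves both limits.

For large $Y_0$, the set $\{v=-1,\ \xi<-Y_0,\ |w|<C_1k+1\}$ is relatively open in the hyperplane $v=-1$, and $\dot v>0$ on it. The trajectories through it therefore fill an open set. Since $(x,y)\mapsto(v,\xi,w)$ is continuous and onto, this gives a nonempty open set of initial states of (1). ∎

## V. Star Networks

This section applies the results to the star graph, whose leaderless versions were simulated in [4]. All quantities can be computed in closed form.

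Let agent 1 be the hub, with $\omega_{1j}=1/(n-1)$ and $\omega_{j1}=1$ for $j\ge2$. Let all other agents share the parameters $\beta_2,\gamma_2$. Every two-agent network has this form. On vectors that are constant away from the hub, $L$ has eigenvalues $0$ and $\lambda=\beta_1+\beta_2$. Its other $n-2$ eigenvalues equal $\beta_2$. Thus
$$
g(t)=K-(K-A)e^{-\lambda t},\qquad A=\gamma_1+(n-1)\gamma_2,\qquad K=\frac{n(\beta_2\gamma_1+\beta_1\gamma_2)}{\lambda},
$$
which gives $\Theta=|K-A|$ and $\mu=\max\{0,(K-A)/\lambda\}$.

The ratio $K/A$ always lies in $(0,n)$. It equals one when $\gamma_1=\gamma_2$, and tends to $n$ as $\beta_1/\beta_2$ and $\gamma_2/\gamma_1$ tend to zero. By continuity and scaling, every positive triple $(A,K,\lambda)$ with $A\le K<nA$ occurs.

The linearization of (3) has characteristic polynomial
$$
(z+\beta_2)^{n-2}\big[z^3+(\lambda+k)z^2+k(\lambda+A)z+kK\lambda\big].
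$$
By the Routh–Hurwitz test, the equilibrium is locally exponentially stable if
$$
(\lambda+k)(\lambda+A)>K\lambda, \tag{15}
$$
and unstable under the reverse strict inequality.

**The exact stability region.** Here $-\sigma\operatorname{Im}G(\mathrm i\sigma)=(K\lambda^2+A\sigma^2)/(\lambda^2+\sigma^2)>0$, and $K-A=\ell_1(\gamma_1-\gamma_2)/\lambda$. By Theorem 1(a) and (c), such a star is globally stable for all positive thresholds if and only if
$$
\big((n-1)\beta_2-\beta_1\big)(\gamma_1-\gamma_2)\le(\beta_1+\beta_2)^2 . \tag{16}
$$
For $n=2$, where stability conditions were studied earlier [2], [3], no novelty is claimed for the inequality itself.

**The constant in Theorem 3 is optimal.** Take $n=3$, $K$ slightly above $2A$, and $\lambda$ small. Theorem 4 applies, while $\Theta/A$ is arbitrarily close to one. For $n=2$ we always have $\Theta<A$. Three is thus the smallest number of agents for which $\liminf x=0$ can occur under Assumption 1.

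**Condition (8) is optimal within a factor of ten.** For all $A,k>0$ there is a three-agent star that is not globally stable and has $\Theta(2+3m)<10A$, where $m=\sqrt{A/k}$. Use the common threshold $k$.

- If $m\le5/2$, then $2+3m<10$, and the preceding example works.
- If $m>5/2$, take $\lambda=\sqrt{Ak}$ and $K-A$ slightly above $k+2\sqrt{Ak}$, which is less than $A$. Then (15) is reversed, and $\Theta(2+3m)/A$ is arbitrarily close to $6+7/m+2/m^2<10$.

**Local stability does not imply global stability.** Take $n=3$ and
$$
\beta_1=0.001,\quad \beta_2=0.009,\quad \gamma_1=1,\quad \gamma_2=0.05,\quad \rho_i=1/2 .
$$
Then $A=1.1$, $K=2.715$, $\lambda=0.01$ and $k=1/2$, so (15) holds. However,
$$
\int_0^{10}\Big(\frac K2-g\Big)dt=161.5\,(1-e^{-0.1})-13.575>1.7 .
$$
By Theorem 4, an open set of trajectories comes arbitrarily close to depletion.

## VI. Discussion

Leadership alone does not destabilize consumption. If all gains are equal, then $\mu=0$ on every graph. Condition (16) shows what else is needed on a star: the influential agents must also be the ones who react more strongly to the resource. Their reaction is copied after a lag, so total effort keeps rising after the resource has begun to fall. If imitation eventually more than doubles the initial response and is slow enough, large swings grow from one cycle to the next.

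These swings use the model's allowance for negative effort, which lets agents push the resource above its carrying capacity. They show that a local stability test cannot certify sustainability in this model.

The necessary and sufficient conditions above concern stability for all positive thresholds. For one fixed set of thresholds, a gap remains between the stability and instability criteria. In particular, we have not determined whether local stability implies global stability for two agents.

## VII. Conclusion

For any social network with a positive equilibrium resource level, global stability was proved when $\mu\le1$ or when (8) holds. The first condition extends the leaderless theorem and gives the exact spread of gains that a network tolerates over all positive thresholds. The resource persists when $\Theta<A$, and the constant in this condition cannot be increased.
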